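# The Optimal Spectrum-Independent Rate of Real-Solve Methods for Solution Entries of Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lopsided HSS methods of Zhang and Wang treat $(W+\mathrm iT)x=b$, with $W$ symmetric positive definite and $T$ symmetric indefinite, by solving only real symmetric systems. We determine how fast such solves can approximate an entry of $x$, or a functional $c^Tx$, when nothing is assumed about the spectrum of $T^{-1}W$. Arithmetic is exact and $W$ is known. The matrix $T$ is accessed only through products and solves with $T+V$, where $V$ is any real symmetric matrix chosen by the method. Errors are root-mean-square errors divided by $\|b\|_{W^{-1}}\|c\|_{W^{-1}}$. We prove that every adaptive randomized method with $k$ such steps has error at least $1/(60(k+1))$ on some system of order $O(k^2)$. This rate is attained: with one dense random shift $V$, and hence one real factorization, $k$ solves give error at most $7.5/k$ for every system and every real $c$. For systems of order $n\ge 8k$, the optimal error is $k^{-1}e^{-\Theta(k^2/n)}$ up to constant factors.

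## 1 Introduction

This paper concerns the linear system
$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\tag{1.1}$$
in which $W$ and $T$ are real symmetric, $W$ is positive definite, and $T$ is nonsingular and indefinite. Damped time-harmonic wave problems lead to such systems. Often the quantity of interest is a functional $c^Tx$, such as a field value or an admittance; see [13] for Krylov approximations of such quantities.

Many methods for (1.1) avoid complex factorizations. The MHSS and PMHSS iterations [4, 5], derived from HSS [6], and the C-to-R method [2] were designed for semidefinite $T$. Indefinite terms are treated in [3, 18, 21]. In particular, Zhang and Wang [21] introduced the lopsided HSS (LHSS) iteration, its preconditioned version PLHSS, and preconditioners proportional to $T$ and $\alpha T+W$. With the preconditioning matrix $W$, their optimal convergence factor is $\xi/\sqrt{1+\xi^2}$, where $\xi$ is the spectral radius of $T^{-1}W$. This factor tends to one as $\xi$ grows, although their experiments show little sensitivity to the mesh or to increasing indefiniteness. It is natural to ask how much of this robustness can be guaranteed by any method built from real symmetric solves.

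Sharp lower bounds for randomized linear solvers are known when the matrix is accessed by products [9, 10, 20]. Backward error admits rates independent of the condition number [9, 11], but these give no forward error bound uniform in $T$. None of these lower bounds allows solves.

We answer the question for functionals of the solution. Let $\varepsilon(n,k)$ be the optimal worst-case error after $k$ real products or solves, in the model of Section 2. We prove
$$\frac1{60(k+1)}\le\sup_n\varepsilon(n,k)\le\frac{7.5}{k}.\tag{1.2}$$
The lower bound allows a new, adaptively chosen real symmetric matrix shift at every step. Thus no modification of LHSS within this class has a geometric rate independent of the order and the spectrum, even for one entry of $x$. The upper bound shows that a uniform rate nevertheless exists, needs only one factorization, and is faster than the Monte Carlo rate $k^{-1/2}$. To our knowledge, both bounds are new.

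Several earlier ideas are used. That Cauchy randomness imitates an imaginary shift goes back to Lloyd [17]; see also [1]. The invariance of the matrix Cauchy law is due to Hua [15]; see Brouwer [8]. Our method is a relative of randomized least-squares preconditioning [19], and its analysis follows the pattern of the matrix models in [12, 16]. Tracking the unexplored part of a random matrix is the approach of [7, 10]. In our setting, each step changes the law of that part by a determinantal weight, and the main work is to control these weights.

Section 2 defines the class of methods. Section 3 constructs the method that attains the upper bound. Section 4 proves the lower bound and determines the optimal rate. Section 5 gives two examples, and Section 6 concludes. Two technical lemmas are proved in the appendices.

## 2 Real-solve iteration methods

A *real step* selects $v\in\mathbb R^n$ and returns either
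$$Tv\qquad\text{or}\qquad (T+V)^{-1}v,$$
where $V$ is a real symmetric matrix selected by the method. If $T+V$ is singular, only that fact is reported.

A *real-solve method* is given $W$, $b\in\mathbb C^n$ and $c\in\mathbb R^n$. It performs at most $k$ real steps and returns an estimate $Y$ of $c^Tx$. Its choices are arbitrary measurable functions of these data, the earlier answers and a random seed.

The class contains LHSS, PLHSS with preconditioning matrix $W$ or $T$, MHSS and C-to-R, with or without GMRES or COCG acceleration. A complex right-hand side costs two steps. The class excludes complex or nonsymmetric solves involving $T$, solves with the real form of order $2n$, and free access to the entries of $T$.

Define
$$\varepsilon(n,k)=\inf_{\text{methods}}\ \sup_{W,T,b,c}\ \frac{(\mathbb E|Y-c^Tx|^2)^{1/2}}{\|b\|_{W^{-1}}\|c\|_{W^{-1}}},$$
where the supremum is over systems (1.1) of order $n$. Congruence by $W^{-1/2}$ takes real steps to real steps and makes both norms Euclidean. **We therefore assume $W=I$ from now on.** Since $\|A^{-1}\|\le1$, the estimate $Y=0$ gives $\varepsilon(n,k)\le1$.

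A random real symmetric matrix $X$ of order $m$ has the *Cauchy law* if its density is proportional to
$$\det(I+X^2)^{-(m+1)/2}.$$
This law is invariant under orthogonal similarity and under $X\mapsto-X$.

A *Lagrangian* of an $m$-dimensional complex Hilbert space $\mathcal H$ is the real span of an orthonormal basis. Equivalently, it is a real $m$-dimensional subspace on which $\omega(z,w)=\operatorname{Im}z^*w$ vanishes. An example is $L_X=(I+\mathrm iX)\mathbb R^m$, for $X$ real symmetric. Let $\mu$ be the unitarily invariant probability measure on Lagrangians.

If $X$ has the Cauchy law, then $(I+\mathrm iX)(I-\mathrm iX)^{-1}$ is distributed as $UU^T$ with $U$ Haar unitary; see [15] and [8, Section III]. The map $U\mathbb R^m\mapsto UU^T$ is injective and takes $L_X$ to this matrix. Hence
$$X\text{ has the Cauchy law}\iff L_X\text{ has the law }\mu.\tag{2.1}$$

## 3 The Cauchy-shifted iteration method

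Write $b=b_1+\mathrm ib_2$ with $b_1,b_2$ real. The vectors $\operatorname{Re}x$ and $\operatorname{Im}x$ solve
$$(I+T^2)y=f+Tg\tag{3.1}$$
for $(f,g)=(b_1,b_2)$ and $(b_2,-b_1)$, respectively. We apply the following algorithm to both pairs, with the same $V$, and combine the outputs into a complex vector $\hat x$.

**Algorithm 1** (Cauchy-shifted iteration method).

*Input:* $f,g\in\mathbb R^n$, an integer $2\le d<n$, and a matrix $V$ with the Cauchy law.

1. Compute $y_0=g+(T+V)^{-1}(f-Vg)$.
2. Solve $(T+V)y_1=(I+V^2)y_0$.
3. For $j=1,\dots,d-2$, solve $(T+V)y_{j+1}=y_j-VTy_j$.
4. Find the minimizer $\tilde y$ of $\|z-f\|^2+\|Tz-g\|^2$ over $z\in\operatorname{span}\{y_1,\dots,y_{d-1}\}$.

*Output:* $\hat y=\dfrac{2n}{d(d+2)}\,\tilde y$.

The matrix $T+V$ is almost surely nonsingular. For $j\ge1$, the vector $Ty_j$ is obtained by subtracting $Vy_j$ from the right-hand side that defined $y_j$. The algorithm therefore takes $d$ real steps.

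The analysis rests on the following lemma, proved in Appendix A.

**Lemma 3.1.** *Let $X$ have the Cauchy law of order $n$, and let $h$ be a fixed real unit vector. Let $p_j$ be the real polynomials of degree $j$, with positive leading coefficients, for which the vectors $p_j(X)h$ are orthonormal. Put $z_j=p_j(\mathrm i)$ and*
$$\gamma_j=\frac{|z_j|^2}{\sum_{l=0}^j|z_l|^2},\qquad \vartheta_j=\arg\frac{z_j}{z_{j-1}},\qquad 1\le j<n.$$
*All these variables are independent. The law of $\gamma_j$ is $\mathrm{Beta}(j+\frac12,\frac{n-j}2)$, and $\vartheta_j$ has density proportional to $\sin^{j-1}\vartheta$ on $(0,\pi)$.*

**Theorem 3.1.** *For each $d\ge2$ there is $n_0(d)$ such that, for all $n\ge n_0(d)$, all real symmetric $T$, all $b\in\mathbb C^n$ and all $c\in\mathbb R^n$,*
$$\mathbb E|c^T(\hat x-x)|^2\le\frac{14}{d(d+2)}\|b\|^2\|c\|^2.\tag{3.2}$$
*For $n<n_0(d)$, the same bound holds after bordering $T$, $b$ and $c$ with zeros up to order $n_0(d)$. In both cases the method uses $2d$ solves with a single real symmetric matrix of order $n$.*

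*Proof.* Put $\Omega=(I+T^2)^{1/2}$ and
$$X=\Omega(T+V)^{-1}\Omega-T=\Omega(T+V)^{-1}(I-VT)\Omega^{-1}.$$
This matrix is symmetric. Writing $I-\mathrm iV=(I+\mathrm iT)-\mathrm i(T+V)$, one checks that
$$I+\mathrm iX=U(I-\mathrm iV)(T+V)^{-1}\Omega,\qquad U=(T+\mathrm iI)\Omega^{-1}.$$
The matrix $U$ is unitary, and $L_X=UL_{-V}$. By (2.1), $X$ has the Cauchy law, whatever $T$ is. The same identity gives
$$I+X^2=\Omega(T+V)^{-1}(I+V^2)(T+V)^{-1}\Omega.$$

Let $y$ solve (3.1), and put $h=\Omega y$. We may assume $h\ne0$. Then $\Omega y_j=X^{j-1}(I+X^2)h$ for $j\ge1$. The objective in Step 4 equals $\|\Omega z-h\|^2$ plus a constant. Consequently $\Omega\tilde y$ is the orthogonal projection of $h$ onto
$$\{p(X)h:\ p\text{ real},\ \deg p\le d,\ p(\mathrm i)=0\}.\tag{3.3}$$
Let $\Gamma=\|\Omega\tilde y\|^2/\|h\|^2$. Invariance under the orthogonal maps fixing $h$ shows that
$$\Omega\tilde y=\Gamma h+\sqrt{\Gamma(1-\Gamma)}\,\|h\|\,u,$$
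where $u$ is uniform on the unit sphere of $h^\perp$ and independent of $\Gamma$. Put $D=d(d+2)$. Decomposing $\Omega^{-1}c$ along $h$ and $h^\perp$, and using $\|\Omega^{-1}c\|\le\|c\|$, gives
$$\mathbb E|c^T(\hat y-y)|^2\le\frac{\|c\|^2\|h\|^2}{D^2}\max\Big\{\mathbb E(2n\Gamma-D)^2,\ \frac{4n^2}{n-1}\mathbb E\Gamma\Big\}.\tag{3.4}$$
The law of $\Gamma$ depends only on $n$ and $d$.

Apply Lemma 3.1 to $h/\|h\|$. In the resulting orthonormal basis, (3.3) is the orthogonal complement in $\mathbb R^{d+1}$ of the real and imaginary parts of $(1,z_1,\dots,z_d)$. Therefore
$$\Gamma=\frac{\Lambda}{1+\Lambda},\qquad \Lambda=\min_{t\in\mathbb R}\sum_{j=1}^d(\operatorname{Re}z_j-t\operatorname{Im}z_j)^2.$$
The number $\Lambda$ lies between the eigenvalues of the Gram matrix of $(\operatorname{Re}z_j)_{j=1}^d$ and $(\operatorname{Im}z_j)_{j=1}^d$. These eigenvalues are $\frac12\big(\sum_{j=1}^d|z_j|^2\pm|\sum_{j=1}^dz_j^2|\big)$.

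Also, $\Gamma\le1-\prod_{j=1}^d(1-\gamma_j)\le\sum_{j=1}^d\gamma_j$. Thus every moment of $n\Gamma$ is bounded as $n\to\infty$ with $d$ fixed.

In this limit, the variables $n\gamma_j$ converge in law to independent chi-square variables $\chi_j$ with $2j+1$ degrees of freedom. Hence $2n\Gamma$ converges, in law and in moments, to a variable $Z$ satisfying
$$|Z-G|\le|H|,\qquad G=\sum_{j=1}^d\chi_j,\qquad H=\sum_{j=1}^d\chi_je^{2\mathrm i(\vartheta_1+\dots+\vartheta_j)}.$$
Here $G$ has mean $D$ and variance $2D$. Since $\mathbb Ee^{2\mathrm i\vartheta_j}=-(j-1)/(j+1)$,
$$\mathbb E|H|^2=\sum_{j=1}^d(2j+1)(2j+3)+2\sum_{j=1}^dj(j+1)(2j+1)\sum_{l=j+1}^d(-1)^{l-j}\Big(\frac1l+\frac1{l+1}\Big).$$
The inner sum is $-\frac1{j+1}+\frac{(-1)^{d-j}}{d+1}$. The identity $j(j+1)(2j+1)=j(j+1)(j+2)+(j-1)j(j+1)$ then gives
$$\mathbb E|H|^2=3D+\frac2{d+1}\sum_{j=1}^d(-1)^{d-j}j(j+1)(2j+1)=5D.$$

It follows that $\mathbb E(Z-D)^2\le(\sqrt2+\sqrt5)^2D<14D$. Also $Z\le2G$, so $2\mathbb EZ\le4D$. The maximum in (3.4) is therefore at most $14D$ for all sufficiently large $n$. For the two pairs $(f,g)$, the quantities $\|h\|^2$ add up to $\|\Omega x\|^2=\|b\|^2$. This proves (3.2).

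For a bordered system, block elimination reduces each solve with $(T\oplus0)+V$ to one solve with $T+V_{11}-V_{12}V_{22}^{-1}V_{21}$. ∎

**Remark 3.1.** Projection onto a uniformly random subspace of dimension $d$, followed by rescaling, gives the rate $d^{-1/2}$. The space (3.3) captures about as much of $h$ as a random subspace of dimension $d^2/2$, which explains the rate $1/d$. The vector $\hat x$ does not depend on $c$. The theorem controls each fixed functional of its error, and does not say that the error is small in norm.

When $d^2$ exceeds $n$, a preliminary run improves the bound.

**Theorem 3.2.** *Let $8\le d<n$. With $4d$ solves and two real factorizations, the right-hand side of (3.2) can be multiplied by $128e^{-d^2/(16n)}$.*

*Proof.* First compute $\tilde y$ without bordering. Apply the method of Theorem 3.1, with an independent shift, to $(f-\tilde y,g-T\tilde y)$, and add its output to $\tilde y$. This replaces $\|h\|^2$ by $(1-\Gamma)\|h\|^2$ in the error bound. It remains to estimate $\mathbb E(1-\Gamma)$.

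Take $\|h\|=1$. By (3.3), $1-\Gamma$ is the minimum of $\|P(X)h\|^2$ over real polynomials with $\deg P\le d$ and $P(\mathrm i)=1$. The real combination $P_j$ of $p_{j-1}$ and $p_j$ with $P_j(\mathrm i)=1$ satisfies
$$\|P_j(X)h\|^2\le\frac{|z_{j-1}|^{-2}+|z_j|^{-2}}{\sin^2\vartheta_j}.$$
Lemma 3.1 gives $\mathbb E\sin^{-2}\vartheta_j\le2$ for $j\ge3$, and
$$\mathbb E|z_l|^{-2}=\frac{n-l}{2l-1}\prod_{a=1}^{l-1}\frac{n-a}{n+a+1}\le\frac nl\,e^{-l(l-1)/(2n)}.$$

Average $P_j$ over the even $j\in(d/2,d]$. There are at least $d/8$ such indices, and the vectors $P_j(X)h$ are orthogonal. For $l\in\{j-1,j\}$ we have $l\ge d/4$ and $l(l-1)\ge d^2/8$. Hence
$$\mathbb E(1-\Gamma)\le\min\Big\{1,\frac{128n}{d^2}e^{-d^2/(16n)}\Big\}\le128e^{-d^2/(16n)}.\qquad∎$$

## 4 Lower bound and optimal convergence rate

Every real step finds the intersection of $L_T$ with a translate of a known Lagrangian. Indeed,
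$$L_T\cap(v+\mathrm i\mathbb R^n)=\{Av\},\qquad L_T\cap(\mathrm iv+L_{-V})=\{A(T+V)^{-1}v\}.\tag{4.1}$$

For Lagrangians $R,L$ with orthonormal bases $(r_a),(u_l)$, define
$$\Delta_R(L)=|\det(\omega(r_a,u_l))|,\qquad s_b(L)=\sum_l(u_l^*b)^2.$$
Neither depends on the bases. We have $\Delta_R(L)>0$ exactly when $L\cap R=\{0\}$, which holds for $\mu$-almost every $L$. Using the columns of $(I+\mathrm iX)(I+X^2)^{-1/2}$ as a basis gives
$$s_{e_1}(L_X)=2\big((I+\mathrm iX)^{-1}\big)_{11}-1.\tag{4.2}$$

Known directions are removed as follows. Let $S$ be the real span of some orthonormal vectors of $\mathcal H$. Let $\mathcal H_S$ be their complex orthogonal complement, and $P_S$ the orthogonal projection onto it. The $\omega$-orthogonal complement of $S$ is $S^\omega=S\oplus\mathcal H_S$. The Lagrangians containing $S$ have the form $S\oplus L'$, with $L'$ Lagrangian in $\mathcal H_S$.

If $R\cap S=\{0\}$, then $R+S^\omega=\mathcal H$. Moreover, $P_S$ is injective on $R\cap S^\omega$ and preserves $\omega$ there. By a dimension count, its image $R_S$ is a Lagrangian of $\mathcal H_S$. A basis of $R$ that begins with a basis of $R\cap S^\omega$ makes the defining determinant block triangular. Thus
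$$\Delta_R(S\oplus L')=C(R,S)\,\Delta_{R_S}(L'),\qquad C(R,S)>0.\tag{4.3}$$

A *probe* in dimension $m$ consists of a Lagrangian $R$ and a real subspace $E\supset R$ of dimension $m+1$. It returns a unit vector $\ell\in L\cap E$, with a random sign. This intersection is a line whenever $\Delta_R(L)>0$.

To bound the progress of a probe we need an inequality of Remez type, proved in Appendix B.

**Lemma 4.1.** *Let $q$ be a trigonometric polynomial of degree at most $\nu$, where $\nu\ge1$, and let $M>0$. Then*
$$\int_0^{\pi/2}|q(t)|\cos^{M/2}t\,dt\le e^{9\nu}\int_0^{\pi/2}|q(t)|\cos^Mt\,dt.$$

**Lemma 4.2.** *Let $m=\dim\mathcal H\ge3$, and let the law of $L$ be proportional to $\Delta_{R_1}\cdots\Delta_{R_K}\,d\mu$, with $K\ge0$. Let a fixed probe $(R,E)$ return $\ell$, and write $S=\mathbb R\ell$ and $L=S\oplus L'$.*

*(i) Given $\ell$, the law of $L'$ is proportional to $\Delta_{R_S}\Delta_{(R_1)_S}\cdots\Delta_{(R_K)_S}\,d\mu$.*

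*(ii) For every fixed unit vector $b\in\mathcal H$,*
$$\mathbb E\log\frac1{\|P_Sb\|}\le\frac{18(2K+3)}{m-2}.$$

*Proof.* Let $r_2,\dots,r_m$ be an orthonormal basis of $E^\omega\subset R$. The vector $(\omega(r_a,z))_{a\ge2}$ has norm $\operatorname{dist}(z,E)$. Let $J(L)$ be the product of the $m-1$ singular values of the map $z\mapsto(\omega(r_a,z))_{a\ge2}$ on $L$. It is positive almost everywhere.

Let $\sigma$ be the uniform measure on the unit sphere of $E$. For a unit vector $z$, let $\mu_z$ be the law of $\mathbb Rz\oplus L'$, with $L'$ invariantly distributed in $z^\perp$. We claim that the law of $(\ell,L)$ is proportional to
$$J(L)\prod_{j=1}^K\Delta_{R_j}(L)\ d\mu_\ell(L)\,d\sigma(\ell).\tag{4.4}$$

It suffices to treat $K=0$, where this is a kinematic formula in the sense of [14]. To verify it, draw $L$ from $\mu$ and then $z$ uniformly from the unit sphere of $L$. By unitary invariance, $z$ is uniform on the sphere of $\mathcal H$, and $L$ has the conditional law $\mu_z$. Let $\varphi(z,L)$ be continuous with compact support in $\{J>0\}$, and consider
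$$\lim_{\delta\downarrow0}\delta^{1-m}\,\mathbb E\big[\varphi(z,L)\mathbf 1_{\{\operatorname{dist}(z,E)\le\delta\}}\big].$$
Conditioning on $z$ gives a fixed multiple of $\iint\varphi\,d\mu_\ell\,d\sigma$.

Given $L$, the event consists of two small neighborhoods of $\pm\ell$. Each has measure asymptotic to a fixed multiple of $\delta^{m-1}/J(L)$, uniformly on the support of $\varphi$. The limit is therefore also a fixed multiple of $\mathbb E[\varphi(\ell,L)/J(L)]$. Replacing $\varphi$ by $\varphi J$ proves (4.4).

If $L$ has an orthonormal basis $\ell,u_2,\dots,u_m$ with $\ell\in E$, then
$$J(L)=\big|\det(\omega(r_a,u_l))_{a,l\ge2}\big|.\tag{4.5}$$
Almost surely $\ell$ lies in none of $R,R_1,\dots,R_K$. Then $E^\omega=R\cap S^\omega$, so for fixed $\ell$ the expression (4.5) is a constant multiple of $\Delta_{R_S}(L')$. Together with (4.3), this proves (i).

For (ii), use the real inner product $\operatorname{Re}z^*w$. Choose a real plane $F\subset E$ containing the projections of $b$ and $\mathrm ib$ onto $E$. Write
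$$\ell=u\cos t+e\sin t,\qquad 0\le t\le\pi/2,$$
with unit vectors $u\in E\ominus F$ and $e\in F$. Then $|\ell^*b|\le\sin t$, so $\|P_Sb\|\ge\cos t$. In these coordinates, $d\sigma$ is proportional to $\cos^{m-2}t\,\sin t\,dt\,du\,de$.

Since $u^*e$ is purely imaginary, the conditions $Qu=e$ and $Qe=-u$ define a skew-Hermitian map on $\operatorname{span}_{\mathbb C}\{u,e\}$. Extend it by zero, and put $U_t=e^{tQ}$. Then $U_tu=\ell$, and $U_t$ carries $\mu_u$ to $\mu_\ell$.

As a real linear map, $U_t$ has the eigenvalues $e^{\mathrm it}$ and $e^{-\mathrm it}$ at most twice each, and all its other eigenvalues are $1$. Its eigenvectors can be chosen independently of $t$. An alternating real multilinear form, evaluated on the images under $U_t$ of fixed vectors, is therefore a trigonometric polynomial of degree at most two.

Write $L=U_tL_0$ in (4.4), and condition on $u,e,L_0$. By (4.5), the density of $t$ is proportional to
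$$|q(t)|\cos^{m-2}t,\qquad \deg q\le2K+3.\tag{4.6}$$
Lemma 4.1 gives $\mathbb E(\cos t)^{-(m-2)/2}\le e^{9(2K+3)}$. Jensen's inequality proves (ii). ∎

Lemma 4.2 shows that most of $b$ remains unexplored. A method might still infer the value of $s_b$ from the weights. The next lemma limits this possibility when the weights occur in pairs.

**Lemma 4.3.** *Let $m=\dim\mathcal H$, and let the law of $L$ be proportional to $\Delta_{R_1}^2\cdots\Delta_{R_k}^2\,d\mu$. For every unit vector $b$,*
$$\mathbb E|s_b-\mathbb Es_b|^2\ge\frac1{m+2k+1+16k^2}.$$

*Proof.* Replacing $b$ by $e^{\mathrm i\alpha}b$ multiplies $s_b$ by $e^{2\mathrm i\alpha}$ and preserves its variance. By averaging over $\alpha$, we may assume that
$$\delta:=\tfrac12\mathbb E\operatorname{Re}\big[(1+s_b)^2\big]\ge\tfrac12.$$
Choose unitary coordinates with $b=e_1$, and write $L=L_X$. By (2.1), the density of $X$ is
$$p(X)=C\det(I+X^2)^{-\kappa/2}\prod_{j=1}^kF_j(X)^2,\qquad\kappa=m+2k+1.$$
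Here $F_j(X)=\det(\omega(r_a,(I+\mathrm iX)e_l))$, with $(r_a)$ an orthonormal basis of $R_j$. Each $F_j$ is affine in $X_{11}$.

Put $\partial=\partial/\partial X_{11}$, $\psi_j=\partial F_j/F_j$ and $\phi=-\operatorname{Im}s_b$. From (4.2),
$$\partial\log\det(I+X^2)=\phi,\qquad\partial\phi=\tfrac12\operatorname{Re}\big[(1+s_b)^2\big].$$
As a function of $X_{11}$, the density $p$ is a polynomial divided by a power of a positive quadratic. It is $O(|X_{11}|^{-m-1})$, as are its derivatives. Integration by parts therefore gives
$$\mathcal I:=\mathbb E(\partial\log p)^2=-\mathbb E\,\partial^2\log p=\frac{\kappa\delta}2+2\sum_{j=1}^k\mathbb E\psi_j^2.\tag{4.7}$$

We bound the last sum by comparing a change of $X_{11}$ with a rotation. Let $\Pi$ be the real linear projection onto $L$ along $R_j$. Let $B$ be its $2\times2$ compression to the real plane with basis $b,\mathrm ib$. Since both subspaces are Lagrangian,
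$$\omega(\Pi z,w)+\omega(z,\Pi w)=\omega(z,w).$$
Taking $z=b$ and $w=\mathrm ib$ gives $\operatorname{tr}B=1$.

Suppose that a real linear map acts on this plane by a matrix $G$ and fixes its orthogonal complement. Applying it to a basis $(u_l)$ of $L$ multiplies $\det(\omega(r_a,u_l))$ by
$$\det(I_2+B(G-I_2)).\tag{4.8}$$
This follows from $\omega(r_a,z)=\omega(r_a,\Pi z)$ and Sylvester's determinant identity.

Increasing $X_{11}$ by $\tau$ corresponds to $G=\begin{pmatrix}1&0\\ \tau&1\end{pmatrix}$, so $\psi_j=B_{12}$. If instead $G$ is the rotation through $\theta$, then minus the second derivative of the logarithm of (4.8) at $\theta=0$ is
$$1+B_{12}^2+B_{21}^2-2B_{11}B_{22}\ge\psi_j^2.\tag{4.9}$$
The inequality holds because $\operatorname{tr}B=1$ implies $B_{11}B_{22}\le\frac14$.

Let $U_\theta=I+(e^{\mathrm i\theta}-1)bb^*$. For rotations, (4.8) is a trigonometric polynomial of degree at most one. Hence, for almost every fixed $L$,
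$$\prod_j\Delta_{R_j}(U_\theta L)^2=f(\theta)^2,$$
where $f$ is a real trigonometric polynomial of degree at most $k$. Apply (4.9) at $U_\theta L$ and integrate over a period:
$$\int f^2\sum_j\psi_j(U_\theta L)^2\le\int(f'^2-ff'')=2\int f'^2\le2k^2\int f^2.$$
Since $\mu$ is invariant under $U_\theta$, integration over $L$ yields $\sum_j\mathbb E\psi_j^2\le2k^2$. By (4.7), $\mathcal I\le\kappa\delta/2+4k^2$.

We finish with the Cramér–Rao argument. Integration by parts gives $\delta=-\mathbb E[(\phi-\mathbb E\phi)\,\partial\log p]$. By the Cauchy–Schwarz inequality and $\delta\ge\frac12$,
$$\mathbb E|s_b-\mathbb Es_b|^2\ge\operatorname{Var}\phi\ge\frac{\delta^2}{\kappa\delta/2+4k^2}\ge\frac1{\kappa+16k^2}.\qquad∎$$

**Theorem 4.1.** *Let $k\ge1$ and $2k+2\le N\le n-2$. Take*
$$W=I,\qquad b=c=e_1,\qquad T=X\oplus\operatorname{diag}(-1,1,\dots,1),$$
*where $X$ has the Cauchy law of order $N$. Then $T$ is almost surely nonsingular and indefinite, and every real-solve method with $k$ steps satisfies*
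$$\big(\mathbb E|Y-x_1|^2\big)^{1/2}\ge\frac{1}{2\sqrt{N+1+16k^2}}\exp\Big(-\frac{144k(k+1)}{N-2k-1}\Big).\tag{4.10}$$
*The expectation is over $X$ and the random seed.*

*Proof.* Fix the seed. We maintain a known subspace $S\subset L_T$ and write $L_T=S\oplus L'$. Initially $S$ is the real span of $Ae_{N+1},\dots,Ae_n$, and $L'$ has the law $\mu$ in $\mathbb C^N$. By Lemma 4.2(i), its conditional law remains absolutely continuous with respect to $\mu$ after each probe.

One probe of $L'$ answers a real step. To see this, write the step as the intersection of $L_T$ with $w+R$, as in (4.1). If $R\cap S\ne\{0\}$, the system is already known to be singular, and we make an arbitrary probe.

Otherwise, (4.3) shows that the system is almost surely nonsingular. Since $R+S^\omega=\mathbb C^n$, we may take $w\in S^\omega$. The answer $z$ then satisfies
$$z-w\in R\cap S^\omega,\qquad P_Sz\in L'\cap(P_Sw+R_S).$$
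A probe $(R_S,E)$ with $P_Sw\in E$ determines $P_Sz$. This determines $z$, because $P_S$ is injective on $R\cap S^\omega$.

Add the returned vector to $S$. Then give the method a second probe, using the reduction of the same Lagrangian, and add its result to $S$ too. After $k$ steps, $L'$ lies in a space of complex dimension $N-2k$. By Lemma 4.2(i), its conditional law has the form required in Lemma 4.3.

Let $\rho=\|P_Se_1\|$ at the end. Apply Lemma 4.2(ii) at each probe to the normalized current projection of $e_1$. This gives
$$\mathbb E\log\frac1\rho\le\sum_{j=0}^{2k-1}\frac{18(2j+3)}{N-j-2}\le\frac{72k(k+1)}{N-2k-1}.\tag{4.11}$$

Put $b'=P_Se_1/\rho$. By (4.2), $x_1$ equals $\frac12\rho^2s_{b'}(L')$ plus a number determined by the probes. The estimate $Y$ is also determined by the probes. Lemma 4.3 therefore gives
$$\mathbb E|Y-x_1|^2\ge\frac{\mathbb E\rho^4}{4(N+1+16k^2)}.$$
Now use (4.11) and Jensen's inequality, and average over the seed. ∎

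Combining the bounds gives the optimal rate.

**Theorem 4.2.** *(i) The inequalities (1.2) hold for every $k\ge1$.*

*(ii) There are absolute constants $c_0,C_0>0$ such that, for $1\le k\le n/8$,*
$$\frac{c_0}k\,e^{-C_0k^2/n}\le\varepsilon(n,k)\le\frac{C_0}k\,e^{-c_0k^2/n}.$$

*Proof.* For the lower bound in (i), take $N=288k(k+1)+2k+1$ and $n=N+2$. Then $N+1+16k^2\le304(k+1)^2$, so the right-hand side of (4.10) is at least
$$\frac{e^{-1/2}}{2\sqrt{304}\,(k+1)}>\frac1{60(k+1)}.$$
The worst-case error is at least the error averaged over $X$.

For the upper bound and $k\ge4$, use Theorem 3.1 with $d=\lfloor k/2\rfloor$. We have $d(d+2)\ge k^2/4$ and $\sqrt{56}<7.5$. For $k\le3$, use $Y=0$.

For the lower bound in (ii), take $N=\min\{n-2,6k^2\}\ge6k$. Then $N-2k-1\ge N/2$, and (4.10) is at least $(10k)^{-1}e^{-576k^2/N}$. Moreover, $k^2/N\le\frac16+\frac43k^2/n$.

For the upper bound in (ii), use Theorem 3.2 with $d=\lfloor k/4\rfloor$ if $k\ge32$, and $Y=0$ otherwise. ∎

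## 5 Examples

Both examples are analytical. The first shows that no choice of parameter gives PLHSS-preconditioned GMRES a guarantee like (3.2).

**Example 5.1.** Let $n\ge2$, $W=I$, $b=c=n^{-1/2}(1,\dots,1)^T$, and
$$T=\operatorname{diag}(\tan\theta_j)_{j=1}^n,\qquad\theta_j=\frac\pi n\Big(j-\frac14\Big)-\frac\pi2.$$
Then $c^Tx=\frac1{2n}\sum_j(1+e^{-2\mathrm i\theta_j})=\frac12$.

Both preconditioners of [21] are multiples of a matrix $P=I\cos\varphi+T\sin\varphi$. If $P$ is nonsingular, the eigenvalues of $AP^{-1}$ are $2e^{\mathrm i\varphi}u_j$, where
$$u_j=\frac1{1-\sigma w^j}=\frac1{1-\sigma^n}\sum_{s=0}^{n-1}\sigma^sw^{js},\qquad w=e^{-2\pi\mathrm i/n},$$
for some $\sigma$ with $|\sigma|=1$ and $\sigma^n\ne1$.

Let $x^{(k)}$, $k<n$, be the right-preconditioned GMRES iterate with zero initial guess. Then $Ax^{(k)}$ is the orthogonal projection of $b$ onto the span of the vectors $(u_j^l)_j$, $1\le l\le k$. Since $\sigma\partial_\sigma u_j=u_j^2-u_j$, this span consists of the vectors $\big(\sum_sp(s)\sigma^sw^{js}\big)_j$ with $\deg p<k$. By Parseval's identity,
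$$\|Ax^{(k)}\|^2=\max_{\deg p<k}\frac{|p(0)|^2}{\sum_{s=0}^{n-1}|p(s)|^2}=\sum_{j=0}^{k-1}\frac{2j+1}n\prod_{l=1}^j\frac{n-l}{n+l}\le\frac{k^2}n.$$
The summands are the squared endpoint values of the orthonormal discrete Chebyshev polynomials. Hence, for every parameter,
$$|c^T(x^{(k)}-x)|\ge\frac12-\frac k{\sqrt n}.$$
For $n=10^8$ and $k=1000$ this is at least $0.4$. With $1000$ solves, the method of Theorem 3.1 has root-mean-square error at most $0.0075$.

**Example 5.2.** Randomization cannot be removed. Apply a deterministic method to the systems of Theorem 4.1. The density (4.6) is positive almost everywhere, so $\rho>1-\eta$ has positive probability for every $\eta>0$.

Given the probes, the law of $L'$ has full support. Thus $s_{b'}(L')$ comes arbitrarily close to both $1$ and $-1$. The method gives the same answer on systems whose values of $x_1$ differ by almost $\rho^2$. Its worst-case error is therefore at least $\frac12$. By (4.2), the constant answer $Y=\frac12$ already achieves this.

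## 6 Conclusion

For functionals of the solution of (1.1), the best rate that real-solve methods can guarantee, independently of the order and the spectrum, is $1/k$. One random real symmetric shift attains it, and adaptively chosen shifts can improve only the constant.

The shift that we use is dense, and the analysis assumes exact arithmetic. The method establishes sharpness and is not proposed as a replacement for sparse solvers. It remains open whether a sparse shift can attain the same rate, and what the best constant in (1.2) is.

## References

1. M. Aizenman and S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, arXiv:1312.7769.
2. O. Axelsson and A. Kucherov, Real valued iterative methods for solving complex symmetric linear systems, *Numer. Linear Algebra Appl.* 7 (2000).
3. O. Axelsson, M. Pourbagher and D. K. Salkuyeh, Robust iteration methods for complex systems with an indefinite matrix term, arXiv:2110.00537.
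4. Z.-Z. Bai, M. Benzi and F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems, *Computing* 87 (2010).
5. Z.-Z. Bai, M. Benzi and F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, *Numer. Algorithms* 56 (2011).
6. Z.-Z. Bai, G. H. Golub and M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.* 24 (2003).
7. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, *COLT*, 2020.
8. P. W. Brouwer, Generalized circular ensemble of scattering matrices for a chaotic cavity with non-ideal leads, *Phys. Rev. B* 51 (1995).
9. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955.
10. M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
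11. M. Dereziński, M. W. Mahoney, R. A. Meyer and C. Musco, From smoothed analysis to backward error: The power of adaptive perturbations, arXiv:2611.18545.
12. I. Dumitriu and A. Edelman, Matrix models for beta ensembles, *J. Math. Phys.* 43 (2002).
13. G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.
14. R. Howard, The kinematic formula in Riemannian homogeneous spaces, *Mem. Amer. Math. Soc.* 106 (1993).
15. L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*, American Mathematical Society, 1963.
16. R. Killip and I. Nenciu, Matrix models for circular ensembles, *Int. Math. Res. Not.* (2004).
17. P. Lloyd, Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states, *J. Phys. C* 2 (1969).
18. M. Makhdomi and D. K. Salkuyeh, A variant of the block preconditioner for indefinite complex symmetric linear systems, arXiv:2608.29985.
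19. V. Rokhlin and M. Tygert, A fast randomized algorithm for overdetermined linear least-squares regression, *Proc. Natl. Acad. Sci. USA* 105 (2008).
20. O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.
21. Y. Zhang and Z.-Q. Wang, Lopsided HSS iterative method and preconditioner for a class of complex symmetric linear system, arXiv:2511.21393.

## A Proof of Lemma 3.1

By orthogonal invariance, take $h=e_1$. Tridiagonalize $X$ by Householder reflections fixing $e_1$, as in [12]. Denote the diagonal entries by $\beta_j$ and the positive off-diagonal entries by $a_j$. At stage $j$, polar coordinates in $\mathbb R^{n-j}$ contribute the factor $a_j^{n-j-1}$. The joint density is therefore proportional to
$$|\pi_n(\mathrm i)|^{-n-1}\prod_{j=1}^{n-1}a_j^{n-j-1},$$
where $\pi_j$ is the characteristic polynomial of the leading block of order $j$.

Put $\zeta_j=\pi_j(\mathrm i)/\pi_{j-1}(\mathrm i)$ and $\eta_j=\operatorname{Im}\zeta_j$. The three-term recurrence gives
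$$\zeta_1=\mathrm i-\beta_1,\qquad\zeta_{j+1}=\mathrm i-\beta_{j+1}-\frac{a_j^2}{\zeta_j},\qquad a_j^2=\frac{(\eta_{j+1}-1)|\zeta_j|^2}{\eta_j}.$$
This is a triangular, bijective change to the variables $\operatorname{Re}\zeta_j\in\mathbb R$ and $\eta_2,\dots,\eta_n>1$. Since $\pi_n(\mathrm i)=\prod_j\zeta_j$, their density is proportional to
$$|\zeta_1|^{-2}\prod_{j=2}^n|\zeta_j|^{-j-1}\,\eta_j^{-(n-j)/2}\,(\eta_j-1)^{(n-j-1)/2}.$$

We have $z_j/z_{j-1}=\zeta_j/a_j$, so $\vartheta_j=\arg\zeta_j$. Also $(\eta_{j+1}-1)|z_j|^2=\eta_j|z_{j-1}|^2$. By induction, $\sum_{l\le j}|z_l|^2=\eta_{j+1}|z_j|^2$, and hence $\gamma_j=1/\eta_{j+1}$.

Define $\vartheta_n=\arg\zeta_n$, and substitute $\operatorname{Re}\zeta_j=\eta_j\cot\vartheta_j$ and $\eta_{j+1}=1/\gamma_j$. The density becomes proportional to
$$\prod_{j=1}^n\sin^{j-1}\vartheta_j\ \prod_{j=1}^{n-1}\gamma_j^{\,j-1/2}(1-\gamma_j)^{(n-j)/2-1}.\qquad∎$$

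## B Proof of Lemma 4.1

Put $a=\sqrt{\nu/(\nu+M)}\le1$ and $\bar q=a^{-1}\int_0^a|q|$. For $z\in\mathbb C$, let $e^{\mathrm is_0}$ be a point nearest to $z$ on the arc $\{e^{\mathrm is}:0\le s\le a\}$. For $s\in[0,a]$,
$$|e^{\mathrm is}-z|\ge\tfrac12|e^{\mathrm is}-e^{\mathrm is_0}|\ge0.47|s-s_0|.$$
Hence, for $t\ge0$ and $s\ne s_0$,
$$\frac{|e^{\mathrm it}-z|}{|e^{\mathrm is}-z|}\le1+\frac{\max(a,t)}{0.47|s-s_0|}\le\frac{3.2\max(a,t)}{|s-s_0|}.$$

The mean of $\log|s-s_0|$ over $[0,a]$ is at least $\log(a/(2e))$, and $6.4e<18$. The function $|q(t)|$ is a constant times at most $2\nu$ factors $|e^{\mathrm it}-z|$. Averaging logarithms and applying Jensen's inequality therefore gives
$$|q(t)|\le\big(18\max(1,t/a)\big)^{2\nu}\,\bar q.$$

On $[0,\pi/2]$ we have
$$\cos^{M/2}t\le e^{-Mt^2/4}\le e^{0.62\nu}e^{-\nu(t/a)^2/4}.$$
The function $\Phi(u)=\max(1,u)^2e^{-u^2/4}$ is at most $4/e$. Its integral over $(0,\infty)$ is at most $1+2\sqrt\pi<4.55$. Thus $\int_0^\infty\Phi^\nu\le4.55^\nu$, and
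$$\int_0^{\pi/2}|q|\cos^{M/2}t\,dt\le a\bar q\,\big(324\cdot4.55\,e^{0.62}\big)^\nu\le a\bar q\,e^{8\nu}.$$

On the other hand, $\cos a\ge e^{-a^2}$ and $Ma^2\le\nu$, so
$$\int_0^{\pi/2}|q|\cos^Mt\,dt\ge a\bar q\cos^Ma\ge a\bar q\,e^{-\nu}.$$
Comparing the two estimates proves the lemma. ∎
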